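\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{Stability of Density-Based Clustering, One Point at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rinaldo, Singh, Nugent and Wasserman measured the instability of density
clusters in two ways: by the disagreement between two estimates of a level
set, and by the total variation distance between two kernel density
estimates. Their theorems on these quantities rest on a sup-norm inequality
for empirical processes and on a functional central limit theorem. We prove
both theorems, in finite-sample form and with explicit constants, from two
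elementary inequalities for the estimator at a single point. By a separate
argument we make the total variation lower bound uniform in the bandwidth,
which they left as an open problem.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $P$ be a distribution on $\R^d$ with density $p$. Following
\citet{hartigan}, call the connected components of
$L(\lambda)=\{u: p(u)>\lambda\}$ the clusters at level $\lambda$. As
$\lambda$ varies they form a tree. To estimate the clusters one replaces $p$
by a kernel estimator with bandwidth $h$, and a natural test of a bandwidth is
whether two independent samples lead to nearly the same answer.

\citet{rsnw}, henceforth RSNW, analyze two such tests: the level set
instability $\Xi_n(h)$ and the total variation instability $\Gamma_n(h)$.
Their main result has one theorem for each. Theorem 4.2 bounds the mean of
$\Xi_n(h)$ from both sides. Theorem 4.12, whose proof is the harder one, shows
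that $\Gamma_n(h)$ has order $(nh^d)^{-1/2}$ up to a logarithm. (We use the
numbering of the 2010 arXiv version.) Both upper bounds are derived from the
sup-norm inequality of \citet{gine}, and so depend on Talagrand's inequality
and on a VC condition for the kernel. The lower bound on $\Gamma_n(h)$ uses a
Donsker theorem, followed by a study of the limiting Gaussian process.

This paper gives short, self-contained proofs of both theorems. Each
instability is an average over locations $u$, and an average can be controlled
without knowing how its terms depend on one another. Jensen's inequality
passes a tail bound from the terms to the average, and Markov's inequality
does the same for an anti-concentration bound. So we need only two facts about
one location: the square root of the kernel estimator is sub-Gaussian, and a
binomial count has no large atom. Each takes a few lines to prove.

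These ingredients are classical. The square root inequality is a version of
that of \citet{okamoto} for the binomial law, and the bound on atoms and the
two averaging devices are folklore. Pointwise exponential inequalities were
used for plug-in classifiers by \citet{audibert} and for level sets by
\citet{rigollet}; our treatment of $\Xi_n$ follows their idea. For $\Gamma_n$
the closest work is the $L_1$ theory of density estimation. There the mean
error is computed pointwise \citep{dg} and its fluctuations are bounded by the
Efron--Stein or the bounded differences inequality
\citep{devroye87,devroye91}. That route yields the upper bound on $\Gamma_n$
at the cost of a martingale inequality. It yields the lower bound only for
small $h$, because for fixed $h$ the mean and the fluctuations both have order
$n^{-1/2}$. Our proof needs neither inequality and treats small and fixed $h$
together. Also related are the Hellinger risk bounds for kernel estimators of
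\citet{birge}, and the study of the total variation distance between smoothed
distributions by \citet{hore}.

Section \ref{sec:prelim} gives the setting and the two inequalities. Section
\ref{sec:stability} states the two theorems, each followed by a strengthening
that its proof does not use. Section \ref{sec:examples} has two examples
showing what the constants must depend on. We comment on the results in
Section \ref{sec:discussion} and prove them in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\mu$ for Lebesgue measure, $\|\cdot\|_r$ for the norm of $L_r(\mu)$,
$B(u,h)$ for a closed Euclidean ball, and $v_d=\mu(B(0,1))$. For a function
$f$ on $\R^d$ other than $p$, we set $f_h(x)=h^{-d}f(x/h)$. The samples $X$,
$Y$ and $Z$ are independent, and each consists of $n$ independent draws from
$P$. Their empirical measures are $\hat P_X$, $\hat P_Y$ and $\hat P_Z$.

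\subsection{Assumptions}

Two conditions are in force throughout.
\begin{itemize}
\item[(P)] The density $p$ is bounded by $p_{\max}$, and its support $S$ lies
in a ball $B(0,R)$.
\item[(K)] The kernel $K$ is a probability density that is bounded by
$K_{\max}$ and vanishes outside a ball $B(0,\rho)$.
\end{itemize}
Both hold in the setting of RSNW, where a bounded kernel is implicit in the
use of \citet{gine}. We drop their Lipschitz condition on $p$ and their
symmetry and VC conditions on $K$. The \emph{spherical kernel} is the uniform
density on $B(0,1)$.

\subsection{Estimating the Density}

The kernel estimator and its mean are
\[
\hat p_{h,X}(u)=\frac1n\sum_{i=1}^nK_h(u-X_i),\qquad
p_h(u)=(K_h*p)(u)\le p_{\max}.
\]
Both are probability densities that vanish outside
$S_h=\bigcup_{x\in S}B(x,\rho h)$. We measure the error at $u$ on the square
root scale:
\[
W(u)=\frac{nh^d}{K_{\max}}\Bigl(\sqrt{\hat p_{h,X}(u)}-\sqrt{p_h(u)}\Bigr)^2 .
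\]

\begin{lemma}\label{lem:tail}
For all $n$, $h$, $u$ and all $x\ge0$, we have $\PP(W(u)\ge x)\le 2e^{-x}$.
Consequently $\E e^{W(u)/2}\le3$.
\end{lemma}

With the spherical kernel, $nv_dh^d\,\hat p_{h,X}(u)$ is binomial with
parameters $n$ and $P(B(u,h))$. The second lemma is meant for this count.

\begin{lemma}\label{lem:atom}
If $N$ is binomial with variance $\sigma^2>0$, then $\PP(N=k)\le1/\sigma$ for
every integer $k$.
\end{lemma}

\section{Stability}\label{sec:stability}

\subsection{Level Set Stability}

Fix $\lambda\ge0$ and let $\hat L_{h,X}=\{u:\hat p_{h,X}(u)>\lambda\}$. With
$\Delta$ denoting symmetric difference, the level set instability and its mean
are
\[
\Xi_n(h)=\hat P_Z(\hat L_{h,X}\,\Delta\,\hat L_{h,Y}),\qquad
\xi(h)=\E\,\Xi_n(h).
\]
Put
\[
\pi_h(u)=\PP(\hat p_{h,X}(u)>\lambda),\qquad
U_{h,\epsilon}=\{u:|p_h(u)-\lambda|<\epsilon\},\qquad
r_{h,\epsilon}=P(U_{h,\epsilon}).
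\]
Let $\underline A_{h,\epsilon}$ and $\overline A_{h,\epsilon}$ be the infimum
and the supremum of $2\pi_h(1-\pi_h)$ over $U_{h,\epsilon}$, both taken to be
$0$ if this set is empty. Here is Theorem 4.2 of RSNW, for every sample size.

\begin{theorem}\label{thm:xi}
Let $K_1=2$ and $K_2=1/(4K_{\max}\max\{\lambda,p_{\max}\})$. For all $n\ge1$,
$h>0$ and $\epsilon>0$:
\begin{enumerate}
\item $\displaystyle \xi(h)=2\int\pi_h(u)(1-\pi_h(u))\,dP(u)$;
\item $\displaystyle r_{h,\epsilon}\,\underline A_{h,\epsilon}\le\xi(h)\le
r_{h,\epsilon}\,\overline A_{h,\epsilon}+2K_1e^{-K_2nh^d\epsilon^2}$.
\end{enumerate}
\end{theorem}

Under a margin condition, RSNW go on to place $\xi(h)$ between multiples of
$\sqrt{1/(nh^d)}$ and $\sqrt{\log n/(nh^d)}$, using the Berry--Esseen theorem.
Neither the normal approximation nor the logarithm is needed.

\begin{corollary}\label{cor:rate}
Suppose that $\lambda>0$ and that $h$ satisfies
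$\kappa_1\epsilon\le P(|p_h-\lambda|\le\epsilon)\le\kappa_2\epsilon$ for all
$0\le\epsilon<\epsilon_0$, where $\kappa_1,\kappa_2,\epsilon_0>0$. Then
$\xi(h)\le C/\sqrt{nh^d}$. If moreover $K$ is spherical and
$\lambda v_dh^d\le1-\delta$ for some $\delta\in(0,1)$, then
$\xi(h)\ge c/\sqrt{nh^d}$ whenever $nh^d\ge C'$. The positive constants
$c,C,C'$ depend only on $\lambda,\kappa_1,\kappa_2,\epsilon_0,\delta,d$ and
$K_2$.
\end{corollary}

\subsection{Total Variation Stability}

The second measure compares the two estimates at all levels at once:
\[
\Gamma_n(h)=\tfrac12\|\hat p_{h,X}-\hat p_{h,Y}\|_1 .
\]
Here is Theorem 4.12 of RSNW, with explicit constants and sample sizes.

\begin{theorem}\label{thm:tv}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item (Upper bound.) For all $n\ge1$, $h>0$ and $x>0$,
\begin{equation}\label{eq:upper}
\PP\left(\Gamma_n(h)>\sqrt{\frac{8K_{\max}\,\mu(S_h)\,x}{nh^d}}\right)\le6e^{-x}.
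\end{equation}
In particular, let $\mathcal H_n\subset(0,H]$ have at most $An^a$ elements,
where $A>0$ and $a\in(0,1)$, and let $C=24K_{\max}\mu(S_H)$. If $n\ge6$ and
$\delta>A/n$, then
\[
\PP\left(\Gamma_n(h)\le\sqrt{\frac{C\log n}{nh^d}}\ \text{ for all }
h\in\mathcal H_n\right)>1-\delta .
\]
\item (Lower bound.) Let $K$ be spherical and let $h_*$ satisfy
$\sup_uP(B(u,h_*))<1-\delta$. Suppose that, for some $a_1>0$, we have
$P(B(u,h))\ge a_1v_dh^d$ for all $u\in S$ and $h<h_*$. Then, for all $h<h_*$
and all $n$ with $nh^d>16/(a_1v_d\delta^3)$,
\[
\PP\left(\Gamma_n(h)\ge\frac{t}{\sqrt{nh^d}}\right)>1-\delta,
\qquad\text{where } t=\frac{\mu(S)}{32}\sqrt{\frac{a_1\delta^3}{v_d}} .
\]
\item Almost surely, $\Gamma_n(h)\to1$ as $h\to0$ and $\Gamma_n(h)\to0$ as
$h\to\infty$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item RSNW do not mention a largest bandwidth $H$. Their proof presupposes
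one, since it integrates over a fixed compact set, and Section
\ref{sec:large} shows that the claim is false without one. If the integral
defining $\Gamma_n$ is restricted to $S$, as in their proof, then our argument
gives \eqref{eq:upper} with $\mu(S)$ in place of $\mu(S_h)$, and $H$ is not
needed.
\item In part 2, RSNW also assume an upper bound $P(B(u,h))\le a_2v_dh^d$,
which we do not use. Their proof holds $h$ fixed as $n\to\infty$. Ours also
covers bandwidths that shrink with $n$.
\end{enumerate}

In the first remark after their Theorem 4.12, RSNW ask for a lower bound that
is uniform in $h$. The next result provides one, over a whole interval of
bandwidths and under (P) and (K) alone. The truncation at $1$ is unavoidable
because $\Gamma_n\le1$.

\begin{theorem}\label{thm:uniform}
For every $\delta\in(0,1)$ and $H<\infty$ there is a $t>0$ such that, for all
large $n$,
\[
\PP\left(\Gamma_n(h)\ge t\min\Bigl\{1,\frac1{\sqrt{nh^d}}\Bigr\}\
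\text{ for all } h\in(0,H]\right)>1-\delta .
\]
\end{theorem}

\section{Examples}\label{sec:examples}

Our constant $C$ in Theorem \ref{thm:tv} depends on $H$, and our $K_2$ depends
on $\lambda$ when $\lambda>p_{\max}$. No proof can avoid either dependence.

\subsection{Very large bandwidths}\label{sec:large}

Let $\bar X$ and $\bar Y$ be the sample means. We have
$\int u\,(\hat p_{h,X}-\hat p_{h,Y})(u)\,du=\bar X-\bar Y$, and the integrand
vanishes outside $B(0,R+\rho h)$. Hence
\begin{equation}\label{eq:means}
\Gamma_n(h)\ge\frac{\|\bar X-\bar Y\|}{2(R+\rho h)} .
\end{equation}
By the central limit theorem, $\sqrt n\|\bar X-\bar Y\|$ converges in law to
an almost surely positive variable. So at $h=n$ the right side of
\eqref{eq:means} has order $n^{-3/2}$. If $d\ge3$, then for any $C$ it exceeds
$\sqrt{C\log n/(nh^d)}$ with probability tending to one.

\subsection{Very high levels}

Let $P$ be uniform on $[0,1]$ and let $K$ be spherical. Take $\lambda>1$,
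$h<1/(2\lambda)$ and $\epsilon=\lambda-1$, so that $U_{h,\epsilon}$ is empty.
For $u\in[h,1-h]$, the number $\pi_h(u)$ is the probability that a
Binomial$(n,2h)$ variable exceeds $2nh\lambda$. It tends to zero as
$n\to\infty$, and by Stirling's formula it is at least
$\exp(-2nh\lambda\log\lambda-o(n))$. Thus part 2 of Theorem \ref{thm:xi} can
hold for all large $n$ only if $K_2\le2\lambda\log\lambda/(\lambda-1)^2$, and
this tends to zero as $\lambda\to\infty$.

\section{Discussion}\label{sec:discussion}

The proofs of Theorems \ref{thm:xi} and \ref{thm:tv} never use the joint law
of the estimator at two locations. This is why covering numbers, covariance
kernels and Gaussian limits do not appear. Sup-norm bounds remain the natural
tool for counting clusters, since a change on a very small set can alter the
number of components. We have not revisited the results of RSNW on that
question, their risk bounds, or their variant in which level sets are indexed
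by probability content.

Theorem \ref{thm:uniform} needs one more idea. For the Gaussian kernel,
$\Gamma_n(h)$ is monotone in $h$; see \citet{hore}. For a general kernel we
substitute a comparison with a band-limited kernel, by the argument familiar
from the local step in the proof of Wiener's lemma. This reduces the problem
to dyadic bandwidths, along which the variance bound of \citet{devroye87}
gives summable error probabilities.

\section{Proofs}\label{sec:proofs}

The first four proofs establish the two theorems of RSNW. The last two
establish the strengthenings.

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:tail}.}
The variable $N=nh^d\hat p_{h,X}(u)/K_{\max}$ is a sum of independent
$[0,1]$-valued terms, and $W(u)=(\sqrt N-\sqrt m)^2$ with $m=\E N$. We may
assume $m>0$. For $\theta>0$, convexity gives $\theta^z\le1+(\theta-1)z$ on
$[0,1]$, so $\E\theta^N\le e^{(\theta-1)m}$. Given $\ell>0$, take
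$\theta=\sqrt{\ell/m}$. By Markov's inequality and $\log\theta\ge1-1/\theta$,
\[
\PP(\theta^N\ge\theta^\ell)\le e^{(\theta-1)m-\ell(1-1/\theta)}
=e^{-(\sqrt\ell-\sqrt m)^2}.
\]
This bounds $\PP(N\ge\ell)$ if $\ell\ge m$, and $\PP(N\le\ell)$ if
$\ell\le m$; the case $\ell=0$ follows by letting $\ell\downarrow0$. Now take
$\sqrt\ell=\sqrt m\pm\sqrt x$, omitting the minus sign if $x>m$. This proves
the tail bound. Finally,
$\E e^{W(u)/2}=1+\frac12\int_0^\infty e^{x/2}\,\PP(W(u)\ge x)\,dx\le3$.
\qed

\bigskip
\noindent{\bf Proof of Lemma \ref{lem:atom}.}
Let $N$ have parameters $n$ and $q$. For $|\theta|\le\pi$,
\[
|1-q+qe^{i\theta}|^2=1-4q(1-q)\sin^2(\theta/2)\le e^{-4q(1-q)\theta^2/\pi^2}.
\]
By Fourier inversion,
$\PP(N=k)\le\frac1{2\pi}\int_{\R}e^{-2\sigma^2\theta^2/\pi^2}d\theta
=\sqrt{\pi/8}\,/\sigma\le1/\sigma$.
\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:xi}.}
(1) A fixed point $u$ lies in exactly one of the independent sets
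$\hat L_{h,X}$ and $\hat L_{h,Y}$ with probability $2\pi_h(u)(1-\pi_h(u))$.
Each $Z_i$ has law $P$ and is independent of both sets, so Fubini's theorem
gives the identity.

(2) One of $\pi_h(u)$ and $1-\pi_h(u)$ is the probability that exactly one of
$\hat p_{h,X}(u)$ and $p_h(u)$ exceeds $\lambda$. On that event,
\[
\Bigl|\sqrt{\hat p_{h,X}(u)}-\sqrt{p_h(u)}\Bigr|
\ge\Bigl|\sqrt\lambda-\sqrt{p_h(u)}\Bigr|
\ge\frac{|p_h(u)-\lambda|}{2\sqrt{\max\{\lambda,p_{\max}\}}} .
\]
Lemma \ref{lem:tail} therefore gives
\begin{equation}\label{eq:point}
2\pi_h(u)(1-\pi_h(u))\le4e^{-K_2nh^d(p_h(u)-\lambda)^2}.
\end{equation}
In the integral of part 1, the set $U_{h,\epsilon}$ contributes between
$r_{h,\epsilon}\underline A_{h,\epsilon}$ and
$r_{h,\epsilon}\overline A_{h,\epsilon}$. By \eqref{eq:point}, its complement
contributes between $0$ and $4e^{-K_2nh^d\epsilon^2}$.
\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:tv}.}
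(1) Let $\overline W=\mu(S_h)^{-1}\int_{S_h}W(u)\,du$. By the Cauchy--Schwarz
inequality,
\[
\tfrac12\|\hat p_{h,X}-p_h\|_1
\le\tfrac12\bigl\|\sqrt{\hat p_{h,X}}+\sqrt{p_h}\bigr\|_2\,
\bigl\|\sqrt{\hat p_{h,X}}-\sqrt{p_h}\bigr\|_2
\le\sqrt{\frac{K_{\max}\,\mu(S_h)\,\overline W}{nh^d}} .
\]
By Jensen's inequality and Lemma \ref{lem:tail},
$\E e^{\overline W/2}\le\mu(S_h)^{-1}\int_{S_h}\E e^{W(u)/2}du\le3$. Hence
$\PP(\overline W>2x)\le3e^{-x}$. The same holds for the sample $Y$, and the
triangle inequality gives \eqref{eq:upper}. With $x=3\log n$, the error
probabilities over $\mathcal H_n$ add up to at most
$6An^{a-3}\le A/n<\delta$.

\medskip
(2) Put $w=nv_dh^d$, $m=a_1\delta w$ and $s=\delta\sqrt m/8$. By assumption
$m>16/\delta^2$. For $u\in S$, the counts $N(u)=w\,\hat p_{h,X}(u)$ and
$N'(u)=w\,\hat p_{h,Y}(u)$ are independent binomials with variance at least
$m$. Let
\[
G=\{u\in S:|N(u)-N'(u)|<s\}.
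\]
Given $N'(u)$, at most $2s+1$ values of $N(u)$ put $u$ in $G$. So Lemma
\ref{lem:atom} gives $\PP(u\in G)\le(2s+1)/\sqrt m<\delta/2$, and therefore
$\E\mu(G)<\delta\mu(S)/2$. By Markov's inequality, $\mu(G)\le\mu(S)/2$ with
probability greater than $1-\delta$. In that case
\[
\Gamma_n(h)\ge\frac1{2w}\int_{S\setminus G}|N(u)-N'(u)|\,du
\ge\frac{s\,\mu(S)}{4w}=\frac t{\sqrt{nh^d}} .
\]

\medskip
(3) Almost surely $X_i\ne Y_j$ for all $i,j$. For small $h$ the two estimates
then have disjoint supports, and $\Gamma_n(h)=1$. As $h\to\infty$, continuity
of translation in $L_1$ gives
\[
2\Gamma_n(h)\le\frac1n\sum_{i=1}^n
\bigl\|K(\cdot-X_i/h)-K(\cdot-Y_i/h)\bigr\|_1\to0 .
\]
This completes the proof.
\qed

\bigskip
\noindent{\bf Proof of Corollary \ref{cor:rate}.}
Let $\kappa=\max\{\kappa_2,1/\epsilon_0\}$, so that
$P(|p_h-\lambda|\le x)\le\kappa x$ for all $x\ge0$. With $b=K_2nh^d$,
integrating \eqref{eq:point} gives
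\[
\xi(h)\le4\int_0^\infty P(|p_h-\lambda|\le x)\,2bx\,e^{-bx^2}dx
\le2\kappa\sqrt{\pi/b}.
\]

For the lower bound put $w=nv_dh^d$, $m=\lambda\delta w/4$ and
$\epsilon=\sqrt m/(8w)$. Choose $C'$ so that $nh^d\ge C'$ implies $m\ge256$
and $\epsilon<\min\{\epsilon_0,\lambda\delta/2\}$. Suppose that
$|p_h(u)-\lambda|\le\epsilon$. The binomial count $w\,\hat p_{h,X}(u)$ has
mean at least $w\lambda/2$ and success probability at most
$(1-\delta)(1+\delta/2)\le1-\delta/2$, so its variance is at least $m$. Every
binomial law has an integer median within distance $1$ of its mean
\citep{kaas}. The closed interval between this median and $w\lambda$ contains
at most $w\epsilon+2$ integers. By Lemma \ref{lem:atom},
\[
|\pi_h(u)-\tfrac12|\le(w\epsilon+2)/\sqrt m\le\tfrac14 .
\]
Part 1 of Theorem \ref{thm:xi} now gives
$\xi(h)\ge\frac38\kappa_1\epsilon=\frac3{128}\kappa_1\sqrt{\lambda\delta/w}$.
\qed

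\bigskip
\noindent{\bf Proof of Theorem \ref{thm:uniform}.}
Let $F(x)=\prod_{j=1}^d\sin^2(x_j)/(\pi x_j^2)$ be the Fej\'er kernel. It is a
probability density bounded by $1$, and its Fourier transform has compact
support. Put $\nu=\hat P_X-\hat P_Y$ and $T(g)=\|F_g*\nu\|_1$, and note that
$2\Gamma_n(h)=\|K_h*\nu\|_1$.

\medskip
\emph{Step 1: comparison of the kernels.}
Choose a Schwartz function $V$ whose Fourier transform equals $1$ on the
support of that of $F$. Then $V*F=F$. By continuity of translation in $L_1$,
there is an $\eta\in(0,1]$ such that $\|V-K_r*V\|_1\le1/2$ for all
$r\le\eta$. The function $f=F_g*\nu$ satisfies $f=V_g*f$. So for $h\le\eta g$,
\[
\|f\|_1\le\|K_h*f\|_1+\|(V_g-K_h*V_g)*f\|_1\le2\Gamma_n(h)+\tfrac12\|f\|_1 .
\]
Thus, for every realization of the samples,
\begin{equation}\label{eq:compare}
\Gamma_n(h)\ge T(g)/4\qquad\text{whenever }h\le\eta g .
\end{equation}

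\medskip
\emph{Step 2: one bandwidth.}
Suppose that $1/n\le g^d\le\|F\|_2^2/(2p_{\max})$. For fixed $u$, the variable
$D=n(F_g*\nu)(u)$ is the sum of the $n$ independent centered terms
$F_g(u-X_i)-F_g(u-Y_i)$. Each is at most $g^{-d}$ in absolute value and has
variance $\sigma^2(u)\le2p_{\max}g^{-d}$. Hence
\[
\E D^4\le n\sigma^2(u)g^{-2d}+3n^2\sigma^4(u)
\le g^{-2d}(1+6p_{\max}ng^d)\,\E D^2 .
\]
H\"older's inequality $(\E D^2)^3\le(\E|D|)^2\,\E D^4$ then gives
$\E|D|\ge ng^d\sigma^2(u)/\sqrt{1+6p_{\max}ng^d}$. Moreover,
\[
\int\sigma^2(u)\,du=2\bigl(g^{-d}\|F\|_2^2-\|F_g*p\|_2^2\bigr)
\ge2\bigl(g^{-d}\|F\|_2^2-p_{\max}\bigr)\ge g^{-d}\|F\|_2^2 .
\]
Integrating over $u$ and using $ng^d\ge1$, we obtain
\[
\E T(g)\ge\frac{2c}{\sqrt{ng^d}},\qquad\text{where }
c=\frac{\|F\|_2^2}{2\sqrt{1+6p_{\max}}} .
\]
The Efron--Stein inequality \citep{efron,steele} states that a square
integrable function $T$ of independent variables satisfies
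$\mathrm{Var}\,T\le\frac12\sum_i\E(T-T^{(i)})^2$, where $T^{(i)}$ is computed
with the $i$th variable replaced by an independent copy. Replacing one of the
$2n$ observations changes $T(g)$ by at most $2/n$, so
$\mathrm{Var}\,T(g)\le4/n$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\PP\bigl(T(g)<c/\sqrt{ng^d}\bigr)\le4g^d/c^2 .
\end{equation}

\medskip
\emph{Step 3: all bandwidths.}
Fix $g_0>0$ with $g_0^d\le\|F\|_2^2/(2p_{\max})$ and $8g_0^d/c^2<\delta/2$,
and let $n\ge g_0^{-d}$. Sum \eqref{eq:cheb} over the grid points
$g=2^{-k}g_0$, $k\ge0$, that satisfy $ng^d\ge1$. With probability greater than
$1-\delta/2$, we have $T(g)\ge c/\sqrt{ng^d}$ at all of them. Given
$h\le\eta g_0$, take the smallest grid point $g\ge\max\{h/\eta,n^{-1/d}\}$.
Then $ng^d\le(2/\eta)^d\max\{1,nh^d\}$. So on the same event
\eqref{eq:compare} gives
\[
\Gamma_n(h)\ge\frac c4\Bigl(\frac\eta2\Bigr)^{d/2}
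\min\Bigl\{1,\frac1{\sqrt{nh^d}}\Bigr\}\qquad\text{for all }h\le\eta g_0 .
\]
By the central limit theorem there is a $\beta>0$ such that, for all large
$n$, we have $\|\bar X-\bar Y\|\ge\beta/\sqrt n$ with probability greater than
$1-\delta/2$. On that event \eqref{eq:means} gives
\[
\Gamma_n(h)\ge\frac{\beta(\eta g_0)^{d/2}}{2(R+\rho H)}\cdot\frac1{\sqrt{nh^d}}
\qquad\text{for all }\eta g_0<h\le H .
\]
Take $t$ to be the smaller of the two constants.
\qed

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{audibert}
J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in
classifiers. \emph{Annals of Statistics}, 35:608--633, 2007.

\bibitem[Birg\'e et~al.(2015)]{birge}
L. Birg\'e, N. Magalh\~aes and P. Massart. A new V-fold type procedure based
on robust tests. arXiv:1506.04692, 2015.

\bibitem[Devroye(1987)]{devroye87}
L. Devroye. An application of the Efron--Stein inequality in density
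estimation. \emph{Annals of Statistics}, 15:1317--1320, 1987.

\bibitem[Devroye(1991)]{devroye91}
L. Devroye. Exponential inequalities in nonparametric estimation. In
G. Roussas, editor, \emph{Nonparametric Functional Estimation and Related
Topics}, pages 31--44. Kluwer, 1991.

\bibitem[Devroye and Gy\"orfi(1985)]{dg}
L. Devroye and L. Gy\"orfi. \emph{Nonparametric Density Estimation: The $L_1$
View}. Wiley, 1985.

\bibitem[Efron and Stein(1981)]{efron}
B. Efron and C. Stein. The jackknife estimate of variance. \emph{Annals of
Statistics}, 9:586--596, 1981.

\bibitem[Gin\'e and Guillou(2002)]{gine}
E. Gin\'e and A. Guillou. Rates of strong uniform consistency for multivariate
kernel density estimators. \emph{Annales de l'Institut Henri Poincar\'e (B)},
38:907--921, 2002.

\bibitem[Hartigan(1975)]{hartigan}
J. A. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.

\bibitem[Hore and Barber(2026)]{hore}
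R. Hore and R. F. Barber. Distribution-free certificate of similarity between
distributions with blurred total variation distance. arXiv:2602.05862, 2026.

\bibitem[Kaas and Buhrman(1980)]{kaas}
R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions.
\emph{Statistica Neerlandica}, 34:13--18, 1980.

\bibitem[Okamoto(1959)]{okamoto}
M. Okamoto. Some inequalities relating to the partial sum of binomial
probabilities. \emph{Annals of the Institute of Statistical Mathematics},
10:29--35, 1959.

\bibitem[Rigollet and Vert(2009)]{rigollet}
P. Rigollet and R. Vert. Optimal rates for plug-in estimators of density level
sets. \emph{Bernoulli}, 15:1154--1178, 2009.

\bibitem[Rinaldo et~al.(2012)]{rsnw}
A. Rinaldo, A. Singh, R. Nugent and L. Wasserman. Stability of density-based
clustering. \emph{Journal of Machine Learning Research}, 13:905--948, 2012.
Preprint arXiv:1011.2771, 2010.

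\bibitem[Steele(1986)]{steele}
J. M. Steele. An Efron--Stein inequality for nonsymmetric statistics.
\emph{Annals of Statistics}, 14:753--758, 1986.

\end{thebibliography}

\end{document}
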